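# A CRAMÉR–RAO BOUND FOR POLYNOMIAL-TIME REGRESSION WITH LOG-HÖLDER ERRORS, ASSUMING HARDNESS OF LEARNING WITH ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weighted composite quantile regression aims to match the oracle maximum likelihood estimator with a fast algorithm. We study how far any fast method can go. We consider linear regression with $p$ independent standard normal covariates and an arbitrary error density that has a Hölder continuous logarithm and a fractional moment. Assume that learning with errors is subexponentially hard, that $p$ exceeds a power of $\log n$, and that $p=o(n)$. Then every polynomial-time estimator obeys the Cramér–Rao bound of an explicitly smoothed version of the error density. When $p=n^{o(1)}$ and the density is known, an iteration of composite quantile type attains the resulting rate, up to an arbitrarily small power of $n$ in the sample size. Under the same hardness assumption, we exhibit a smooth density within one percent of the Cauchy density for which every polynomial-time estimator has at least $n^{2/5}$ times the risk of the oracle, for all large $n$, when $p$ lies between a power of $\log n$ and $n^{1/22}$. For $p=n^{o(1)}$ in this range, a polynomial gap at all large $n$ is possible for Hölder exponents below $1/2$ and impossible for exponents above $1/2$.

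*Key words and phrases:* Composite quantile regression, computational lower bound, diverging number of parameters, learning with errors, oracle efficiency, smoothed Fisher information.

## 1. Introduction

Many regression methods seek the accuracy of maximum likelihood without a parametric error law. Examples include adaptive estimators (Stone (1975) and Bickel (1982)), composite quantile methods (Zou and Yuan (2008) and Bradic, Fan, and Wang (2011)), score matching (Feng et al. (2024)), and generalized rank regression (Tu et al. (2026)).

Jiang, Jiang, and Song (2012) proposed weighted composite quantile regression (WCQR), with weights of either sign, for models with a diverging number $p$ of parameters. They gave a fast algorithm and developed the theory for $p^3/n\to0$. For an error density $g$ with a uniformly continuous derivative, they argued that the information recovered by WCQR tends to the Fisher information $I(g)$ as the number of quantiles grows. Their benchmark is therefore the oracle maximum likelihood (OML) estimator, which knows $g$ and the correct submodel.

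More quantiles help by resolving finer features of $g$. Fine oscillations call for negative weights, and hence for a nonconvex criterion. In this article we ask how much of the information in $g$ any fast algorithm can reach. We work with the linear case of their model,

$$y_i=\mathbf x_i'\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,\qquad \|\boldsymbol\beta\|\le1, \tag{1.1}$$

where the $\mathbf x_i\sim N(\mathbf 0,\mathbf I_p)$ and $\varepsilon_i\sim g$ are all independent. One may regard (1.1) as the correct submodel, so our lower bounds apply even after perfect model selection.

Earlier evidence of computational limits concerns particular distributions or restricted classes of algorithms.

- The closest works are Diakonikolas et al. (2025) and Compton and Schramm (2026). They proved statistical query lower bounds for, respectively, discrete Gaussian errors and normal errors with an added atom.
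- For general noise channels, Barbier et al. (2019) identified a conjecturally hard phase through the fixed points of message passing. Celentano, Montanari, and Wu (2020) proved limits for first-order methods, and Damian et al. (2024) did so for statistical query and low-degree methods.
- Lower bounds against all efficient algorithms have been derived from lattice assumptions for periodic constructions (Bruna et al. (2021), Song, Zadik, and Bruna (2021), and Gupte, Vafa, and Vaikuntanathan (2022)).

Assuming subexponential hardness of learning with errors (LWE), and for $p=o(n)$ above a power of $\log n$, we prove a lower bound against all polynomial-time estimators. It holds for *each* density with a Hölder continuous logarithm and a fractional moment. We know of no earlier bound of this kind. For $p=n^{o(1)}$ and known $g$, it determines the polynomial-time sample complexity up to an arbitrarily small power.

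The difficulty is that LWE supplies only periodic information, whereas $g$ need have no periodic structure. Our main device is rounding to a lattice of random spacing. All these lattices share one point, and their other points average out. The shared point lets us install arbitrary fine structure in the error law.

Section 2 states the bounds, Section 3 describes the estimator, and Section 4 makes the comparison with the OML estimator. Conditions and proofs are in the Appendix.

## 2. The Information Accessible in Polynomial Time

Condition (C) of the Appendix says that $\log g$ is uniformly Hölder continuous with exponent $s\in(0,1]$ and that $E|\varepsilon|^s$ is bounded. It covers the Cauchy, Student, logistic and Laplace densities, and their multiples by exponentials of bounded Hölder functions. It excludes densities with zeros or with normal tails. In this section $g$ may change with $n$, provided that the constants in (C) do not. Condition (L) is the LWE assumption, with exponent $\theta>0$.

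The risk of an estimator is

$$R_n(\hat{\boldsymbol\beta},g)=\sup_{\|\boldsymbol\beta\|\le1}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2 .$$

We call an estimator or a test *polynomial-time* if it is computed by randomized circuits of size $n^{O(1)}$. The circuits may depend on $g$.

Let $\phi_r$ be the $N(0,r^2)$ density, and put $g_r=g*\phi_r$ and $I_r=I(g_r)=\int (g_r')^2/g_r$. The function $I_r$ is continuous and nonincreasing, and it tends to $I(g)\le\infty$ as $r\to0$. Define

$$r(m)=\sup\{r\in(0,1]: m r^2I_r\le1\},\qquad J(m)=I_{r(m)} . \tag{2.1}$$

To interpret (2.1), move from coarse scales to fine ones. With $m$ observations, the features of $g$ visible at scale $r$ give a standard error $(mI_r)^{-1/2}$. The scale $r(m)$ is the first at which this is no better than $r$ itself. We call $J(m)$ the *accessible information*. It increases to $I(g)$.

Smoothed Fisher information was used for finite-sample location estimation by Gupta et al. (2022). Related fixed-point equations arise when $p$ is proportional to $n$ (Donoho and Montanari (2016) and Barbier et al. (2019)).

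### 2.1. The lower bound

Our first result says that, after a tiny random change of the coefficients, no fast procedure can see the features of $g$ below this scale.

**Theorem 1** (Smoothing). *Suppose Conditions (C) and (L) hold and $(\log n)^{2/\theta}\le p\le n$. Fix $\kappa>0$ and write $J=J(n^{1+\kappa})$. There are a smooth positive density $\bar g$ and a random vector $\mathbf u$, independent of the covariates and errors, such that*

(i) *$I(\bar g)=(1+o(1))J$, and $nJ\|\mathbf u\|^2$ is bounded by a deterministic sequence tending to zero; and*

(ii) *the acceptance probabilities of any polynomial-time test differ by $o(1)$ between the samples*

$$\{(\mathbf x_i,\ \mathbf x_i'\mathbf u+\varepsilon_i)\}_{i\le n},\ \ \varepsilon_i\sim g,\qquad\text{and}\qquad\{(\mathbf x_i,\ \bar\varepsilon_i)\}_{i\le n},\ \ \bar\varepsilon_i\sim\bar g .$$

**Theorem 2** (Computational Cramér–Rao bound). *Suppose Conditions (C) and (L) hold and $(\log n)^{2/\theta}\le p=o(n)$. For every $\kappa>0$, every polynomial-time estimator satisfies*

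$$R_n(\hat{\boldsymbol\beta},g)\ \ge\ (1-o(1))\,\frac{p}{n\,J(n^{1+\kappa})}.$$

In particular, the bound applies to every polynomial-time implementation of WCQR, whatever its quantile levels, weights, penalty or starting value.

### 2.2. Attainability

**Theorem 3** (Upper bound). *Suppose Condition (C) holds, $0<\kappa<1/2$, and $p\le n^{1-2\kappa}$. The polynomial-time estimator of Section 3, which uses knowledge of $g$, satisfies*

$$R_n(\hat{\boldsymbol\beta},g)\ \le\ (1+o(1))\,\frac{p}{n\,J(n^{1-\kappa}/p)}.$$

For large $m$ we have $m\,r(m)^2J(m)=1$. Theorem 2, together with Theorem 3 applied with $\kappa/2$, therefore gives the following.

**Corollary 1.** *Suppose Conditions (C) and (L) hold, $(\log n)^{2/\theta}\le p=n^{o(1)}$, and $0<\kappa<1$. Every polynomial-time estimator has risk at least $r(n^{1+\kappa})^2$ for large $n$. Some polynomial-time estimator that knows $g$ has risk at most $r(n^{1-\kappa})^2$ for large $n$.*

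Thus, up to an arbitrarily small power, the sample size needed to reach accuracy $\epsilon$ in polynomial time is

$$\max_{\epsilon\le r\le1}\ \frac1{r^2\,I(g*\phi_r)} .$$

A single uninformative scale blocks access to all finer scales, however informative they are.

**Remark 1.** The constants in Theorems 2 and 3 agree whenever $J(n^{1+\kappa})\sim J(n^{1-\kappa}/p)$. This holds for fixed $g$ with $I(g)<\infty$, where both theorems give the classical bound. When $p$ is a fixed power of $n$, the two arguments of $J$ differ by a further factor $p$. We have not closed that gap.

## 3. Implementation

Put $N=n^{\kappa/8}$, $r_*=r(n^{1-\kappa}/p)$, $k_1=\lceil4/(s\kappa)\rceil+2$, and $\psi_r=-g_r'/g_r$. The estimator uses disjoint blocks of observations. Every block has size $\lfloor n/\log n\rfloor$, except for the last, which contains all the remaining data.

(1) From the first block compute
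$$\boldsymbol\beta^{(0)}=\sum_i\mathbf x_i\arctan y_i\Big/\sum_i(1+y_i^2)^{-1}.$$

(2) For $k=0,\dots,k_1$, put $r_k=\max(N^{-k},r_*)$. Take a new block, of size $n_k$ say, and draw independent standard normal variables $Z_i$. Set
$$\boldsymbol\beta^{(k+1)}=\boldsymbol\beta^{(k)}+\frac1{n_kI_{r_k}}\sum_i\mathbf x_i\,\psi_{r_k}\big(y_i-\mathbf x_i'\boldsymbol\beta^{(k)}+r_kZ_i\big). \tag{3.1}$$

(3) Project the last iterate onto the unit ball.

Up to an additive constant, $\psi_r$ is a superposition of derivatives of check functions, with the signed weight $-(\log g_r)''(b)\,db$ at the quantile $b$. These are the continuum versions of the optimal weights of Jiang, Jiang, and Song (2012), computed for $g_r$. Hence (3.1) is a sequence of one-step WCQR updates at increasing resolution.

Only a bounded number of scores is needed, and their suprema and Lipschitz constants are $n^{O(1)}$. By the moment condition, tables of polynomial size reproduce the estimator to any prescribed inverse-polynomial mean squared error.

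## 4. Comparison with the Oracle

In this section $g$ is fixed, and $\hat{\boldsymbol\beta}^{OML}$ maximizes $\prod_i g(y_i-\mathbf x_i'\boldsymbol\beta)$ over the unit ball.

### 4.1. A perturbed Cauchy density

Let $g_C$ be the Cauchy density. Let $\chi$ be an even smooth function with values in $[0,1]$ that vanishes unless $1\le|t|\le2$ and equals one for $5/4\le|t|\le7/4$. For $s,\lambda>0$, $\Lambda>1$ and large $j_0$, put

$$g(t)=g_C(t)\Big\{1+\sum_{j\ge j_0}\xi_j^{-s}\,\chi(t/\xi_j^{\lambda})\sin(\xi_jt)\Big\},\qquad \xi_j=\exp(\Lambda^j). \tag{4.1}$$

**Theorem 4** (A gap at every large sample size). *Suppose Condition (L) holds and $p\ge(\log n)^{2/\theta}$.*

(i) *For each $s<1/2$ there are a constant $c>0$ and a density (4.1), satisfying (C) with exponent $s$, with the following property. If $p\le n^c$, every polynomial-time estimator satisfies $R_n(\hat{\boldsymbol\beta},g)\ge n^cR_n(\hat{\boldsymbol\beta}^{OML},g)$ for all large $n$.*

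(ii) *Take $s=1/12$, $\lambda=1/2$, $\Lambda=3/2$ and $j_0$ large. Then $g$ is infinitely differentiable, $g'$ is uniformly continuous, and $|g/g_C-1|\le0.01$. Every polynomial-time estimator satisfies*
$$R_n(\hat{\boldsymbol\beta},g)\ge n^{2/5}R_n(\hat{\boldsymbol\beta}^{OML},g)$$
*for all large $n$ if $p\le n^{1/22}$, and for infinitely many $n$ if $p\le n^{1/3}$.*

The density in (ii) meets the conditions stated for the errors by Jiang, Jiang, and Song (2012), including those of their Theorem 4. It has $I(g)=\infty$, whereas their efficiency ratio implicitly takes $I(g)$ to be finite. Under (L), that implicit restriction cannot be removed for WCQR or for any other fast method.

**Remark 2.** Some growth of $p$ is necessary in Theorem 2. Our bound for the OML estimator also holds for the likelihood maximizer over a grid of $n^{O(p)}$ points, and that search takes polynomial time when $p$ is bounded.

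### 4.2. The exponent one half

Let $R_n^*(g)$ be the infimum of the risk over all estimators, with no limit on computation. The next result needs no hardness assumption.

**Theorem 5.** *Suppose a fixed density $g$ satisfies (C) with $s>1/2$, and $p=n^{o(1)}$. For every $\gamma>0$, the estimator of Section 3 with sufficiently small $\kappa$ satisfies $R_n(\hat{\boldsymbol\beta},g)\le n^\gamma R_n^*(g)$ for infinitely many $n$.*

Hence the range $s<1/2$ in Theorem 4(i) cannot be enlarged, except possibly by its endpoint.

## Appendix. Conditions and Proofs of Theorems

### A.1. Regularity conditions

(i) *Condition on the error distribution.*

(C) The density $g$ is positive. For fixed $s\in(0,1]$ and $M<\infty$, we have $\int|t|^sg(t)\,dt\le M$ and
$$|\log g(t+v)-\log g(t)|\le M|v|^s\qquad(t\in\mathbb R,\ |v|\le1).$$

(ii) *Computational condition.*

(L) There is $\theta\in(0,1)$ with the following property. For each large $\ell$ there are an integer $q\in[2^{\ell^\theta},2^\ell]$ and a distribution on $\mathbb Z\cap[-\ell,\ell]$. Draw the entries of $\mathbf z\in\mathbb Z^\ell$ and the variables $e_i$ independently from this distribution, and draw the $\mathbf a_i$ independently and uniformly from $\{0,\dots,q-1\}^\ell$. Then the largest advantage with which a circuit of size $2^{\ell^\theta}$ distinguishes the pairs
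$$(\mathbf a_i,\ b_i=\mathbf a_i'\mathbf z+e_i \bmod q)$$
from independent uniform pairs tends to zero as $\ell\to\infty$.

Here the advantage is the difference of the acceptance probabilities. Condition (L) is the usual subexponential form of the LWE assumption of Regev (2009), with the secret drawn from the noise distribution as in Applebaum et al. (2009). It is an unproved hypothesis. As usual, circuits read real numbers to polynomially many binary digits, and we suppress the negligible errors made in sampling standard distributions to that precision.

### A.2. Proofs of Theorems

Positive constants $c,C$ depend only on $s$, $M$ and other fixed parameters. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

By (C),
$$g(t+v)\le Ce^{M|v|}g(t),\qquad |g(t+v)-g(t)|\le C|v|^se^{M|v|}g(t). \tag{A.1}$$
The same inequalities hold for $g_r$. Integrating against $\phi_r$ and $\phi_r'$ gives, for $r\le1$,
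$$cg\le g_r\le Cg,\qquad|g_r-g|\le Cr^sg,\qquad|g_r'|\le Cr^{s-1}g. \tag{A.2}$$
The moment bound gives $\sup g_r\ge c$, while $2\sup g_r\le\int|g_r'|\le I_r^{1/2}$. Hence, for $r\le 1$ and large $m$,
$$c\le I_r\le Cr^{2s-2},\qquad m\,r(m)^2J(m)=1,\qquad cm^{-1/(2s)}\le r(m)\le Cm^{-1/2}. \tag{A.3}$$

Write $\|F\|_g^2=\int F^2/g$. For a signed measure or a function $k$, write $[k]=\int e^{M|v|}|k|(dv)$. This norm is submultiplicative under convolution. By (A.1) and Minkowski's inequality,
$$|k*g|\le C[k]g,\quad\ \|k*F\|_g\le C[k]\|F\|_g,\quad\ \|F(\cdot+v)-F\|_g\le C|v|e^{M|v|}\|F'\|_g. \tag{A.4}$$

Let $\delta_t$ be the unit mass at $t$, let $T_r=\delta_0-\phi_r$, and let $T_r^j$ be its $j$th convolution power. For $r\le1$, smooth $k$ and any integer $D\ge1$, Taylor's formula and telescoping give
$$[T_r^j*k]\le C_jr^{2j}[k^{(2j)}],\qquad \delta_0=\sum_{j=0}^{D-1}T_r^j*\phi_r+T_r^D. \tag{A.5}$$

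For Theorem 1 we use the parameters
$$r=r(n^{1+\kappa}),\quad N=n^{\min(\kappa,s)/10},\quad h=Nr,\quad\sigma=N^2r,\quad B=N^3r,\quad\eta=n^{-s/3}.$$
By (A.3), we have $1/r=n^{O(1)}$, $B\to0$, $r^s=o(\eta)$ and $\eta N^2\to0$.

Fix a smooth density $f$ supported on $[1,2]$. Fix also a smooth density $w$ supported on $[-3,3]$ and equal to a constant $w_0>0$ on $[-2,2]$. Draw $\Gamma\sim f$ and $S/B\sim w$ independently, and put $d=h/\Gamma$.

Let $V_t$ be the point of $t+d\mathbb Z$ nearest to $S$. It depends on $t$ only through $t \bmod d$. If this offset is replaced by a uniform one, the result has the law of $S+dU$, with $U$ uniform on $[-1/2,1/2]$. Let $W$ denote the density of $S+dU$.

**Lemma A.1.** *Put $m_0=w_0E(d)/B\asymp N^{-2}$. There is a smooth function $k$, with $\int k=1$ and $[k^{(j)}]\le C_jh^{-j}$ for all $j\ge0$, such that*
$$\mathcal L(V_t)=W+m_0\{\delta_t-k(\cdot-t)\}$$
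*up to a signed measure of negligible total variation, uniformly in $|t|\le B$.*

**Proof.** Given $\Gamma=\gamma$, the density of $S+dU$ is
$$W_\gamma(v)=B^{-1}\int_{-1/2}^{1/2}w\{(v-ha/\gamma)/B\}\,da,$$
and $V_t=t+jh/\gamma$ with probability $(h/\gamma)W_\gamma(t+jh/\gamma)$. The term $j=0$ gives an atom of mass $m_0$ at $t$.

For $j\ne0$, change variables from $\gamma$ to $\tau=jh/\gamma$. The remaining part of the law then has, at $t+\tau$, the density
$$\frac h{|\tau|}\sum_{j\ge1}f(\gamma_j)W_{\gamma_j}(t+\tau),\qquad\gamma_j=\frac{jh}{|\tau|}. \tag{A.6}$$
This is a Riemann sum, with mesh $h/|\tau|$, for $W(t+\tau)=\int f(\gamma)W_\gamma(t+\tau)\,d\gamma$. The integrand is supported on $[1,2]$, and each of its $\gamma$-derivatives is $O(1/B)$. By Poisson summation, the error of the sum is at most $C_DB^{-1}(h/|\tau|)^D$ for every $D\ge2$. Both densities vanish for $|\tau|>5B$. Since $h/B=N^{-2}$, the region $|\tau|\ge B/4$ contributes a negligible amount.

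For $|\tau|\le B/2$ we have $W_\gamma(t+\tau)=w_0/B$. There, (A.6) minus $W(t+\tau)$ equals $-(w_0/B)k_0(\tau/h)$, where
$$k_0(v)=1-|v|^{-1}\sum_{j\ge1}f(j/|v|)=-\sum_{j\ne0}\hat f(jv),\qquad \hat f(v)=\int e^{-2\pi iv\gamma}f(\gamma)\,d\gamma .$$
The first expression equals one for $0<|v|<1/2$. The second shows that $k_0$ and its derivatives decay faster than any power. Thus $k_0$ is a Schwartz function.

Let $\zeta$ be a smooth cutoff that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. The asserted expansion and derivative bounds hold with $\tilde k(\tau)=k_0(\tau/h)\zeta(\tau/B)/E(d)$ in place of $k$. Comparing total masses shows that $1-\int\tilde k$ is negligible. Take $k=\tilde k/\int\tilde k$. ∎

**Proof of Theorem 1.** *The density $\bar g$.* Put
$$\mu=g-(1-\eta)g_r,\qquad\bar g=g-\mu+\mu*k .$$
By (A.2), $0\le\mu\le2\eta g$ for large $n$, and $\int\mu=\eta$. By (A.4), $|\mu*k|\le C\eta g$. Hence $\bar g=(1-\eta)g_r+\mu*k$ is a smooth probability density with $\bar g/g=1+O(\eta)$.

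Since $\mu=T_r*g+\eta g_r$, the identity in (A.5) gives
$$\bar g'-g_r'=\eta(k*g_r'-g_r')+\sum_{j=1}^{D-1}(T_r^j*k)*g_r'+(T_r^D*k')*g .$$
By (A.4), (A.5) and Lemma A.1,
$$\|\bar g'-g_r'\|_g\le C_D\{(\eta+N^{-2})I_r^{1/2}+N^{-2D}/h\}.$$
This is $o(I_r^{1/2})$ for a large fixed $D$. Both $\bar g/g$ and $g_r/g$ tend to one uniformly, so $I(\bar g)=(1+o(1))I_r$.

*The vector $\mathbf u$.* Let $\ell=\lceil(\log n)^{2/\theta}\rceil\le p$. Then $1/q$ is negligible, and (L) applies to all circuits of size $n^{O(1)}$. Put $\mathbf u=\sigma(\mathbf z',\mathbf 0')'$. We have
$$nI_r\|\mathbf u\|^2\le nI_r\,r^2N^4\ell^3=n^{-\kappa}N^4\ell^3\to0,$$
which completes (i). Also $B/\|\mathbf u\|\ge N\ell^{-3/2}$, so $P(|\mathbf x'\mathbf u|>B)$ is negligible for standard normal $\mathbf x$.

*The reduction.* Let $g_*=\bar g-m_0^{-1}\mu*W$. Then $g_*\ge(1-C\eta N^2)g\ge0$ and $\int g_*=1-\eta/m_0$. Transform each input pair $(\mathbf a,b)$ as follows, using fresh randomness.

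1. Draw $d$ and $S$ as above, and draw $\mathbf U$ uniformly from $[0,1)^\ell$.
2. For $j\le\ell$, draw $x_j$ from $N(0,1)$ conditioned on $\sigma x_j/d\equiv(a_j+U_j)/q \pmod 1$. Draw the other coordinates of $\mathbf x$ from $N(0,1)$.
3. With probability $1-\eta/m_0$, draw $y$ from $g_*/\int g_*$. Otherwise draw $\xi\sim\mu/\eta$, and let $y$ be $\xi$ plus the point of $db/q+d\mathbb Z$ nearest to $S$.

Step 2 is the known passage from uniform to Gaussian samples (see Gupte, Vafa, and Vaikuntanathan (2022)), used here with a different width for each observation. Since $\sigma/d\ge N$, a $N(0,\sigma^2/d^2)$ variable is uniform modulo one up to total variation $Ce^{-cN^2}$. So, up to a negligible error, $\mathbf x$ is standard normal and independent of $(d,\mathbf z)$.

Each of $\mu$ and $g_*$ is bounded by $Cg$. Each is also the convolution of $g$ with a measure of total variation $O(N^2)$, so its $L^1$ modulus of continuity is $O(N^2|v|^s)$. By the moment condition, both can be approximated within $n^{-3}$ in $L^1$ by histograms with $n^{O(1)}$ cells. With these histograms built in, the reduction has polynomial size, and its joint output law changes by $o(1)$.

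Translating the lattice in Step 3 by $v$ is equivalent to translating $S$ by $-v$ and $\xi$ by $v$. For $|v|\le1$, this changes the conditional law of $y$ in total variation by at most
$$C|v|/B+C|v|^s/\eta. \tag{A.7}$$

*Uniform inputs.* Add an independent uniform variable on $[0,1)$ to $b$. This moves the lattice by at most $d/q$, which has a negligible effect by (A.7). The offset of the lattice is now uniform. Hence, up to a negligible error, $y$ is independent of $\mathbf x$ and has density $g_*+m_0^{-1}\mu*W=\bar g$.

*LWE inputs.* Condition on $\mathbf z$ and put $t=\mathbf x'\mathbf u$. Since $\mathbf z$ has integer entries,
$$t/d\equiv(\mathbf a+\mathbf U)'\mathbf z/q\equiv(b-e+\mathbf U'\mathbf z)/q\pmod1 .$$
The lattice in Step 3 is therefore a translate of $t+d\mathbb Z$ by at most $d(\ell+\ell^2)/q$. By (A.7), we may replace it by $t+d\mathbb Z$.

Now average over $d$ and apply Lemma A.1. Given $\mathbf x$ with $|t|\le B$, the density of $y$ is, up to a negligible error,
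$$g_*+m_0^{-1}\mu*W+(\mu-\mu*k)(\cdot-t)=g(\cdot-t)+\bar g-\bar g(\cdot-t). \tag{A.8}$$
The function (A.8) integrates to one. It is nonnegative because $|(\mu-\mu*k)(\cdot-t)|\le C\eta g$. By (A.4), its squared Hellinger distance from $g(\cdot-t)$ is at most
$$\|\bar g(\cdot+t)-\bar g\|_g^2\le Ct^2I_r .$$
Averaging over $\mathbf x$ gives $C\|\mathbf u\|^2I_r=o(1/n)$. The outputs are independent given $\mathbf z$, so their joint law is within total variation $o(1)$ of the first sample in (ii).

A polynomial-time test separating the two samples in (ii) would therefore contradict (L). ∎

**Proof of Theorem 2.** Write $J=J(n^{1+\kappa})$, fix $L>0$, and put $a=L(nJ)^{-1/2}$. Draw the coordinates of $\boldsymbol\beta$ independently from the density $a^{-1}\cos^2\{\pi t/(2a)\}$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$.

Given either sample of Theorem 1, add $\mathbf x_i'\boldsymbol\beta$ to the responses and apply the estimator. Let $\tilde{\boldsymbol\beta}$ be the projection of the result onto $[-a,a]^p$, and put
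$$Q=nJ\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2/p\in[0,4L^2].$$

For the second sample, the van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk of each coordinate below by $\{nI(\bar g)+\pi^2/a^2\}^{-1}$. Hence $EQ\ge(1+\pi^2/L^2)^{-1}-o(1)$. The test that accepts with probability $Q/(4L^2)$ is polynomial-time, so the same inequality holds for the first sample.

In the first sample the errors have density $g$ and the coefficient is $\boldsymbol\beta+\mathbf u$. This lies in the unit ball for large $n$, because $p=o(n)$. Moreover,
$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|\le\|\hat{\boldsymbol\beta}-(\boldsymbol\beta+\mathbf u)\|+\|\mathbf u\| .$$
Theorem 1(i) now gives $\liminf nJR_n(\hat{\boldsymbol\beta},g)/p\ge(1+\pi^2/L^2)^{-1}$. Let $L\to\infty$. ∎

**Proof of Theorem 3.** Here $N=n^{\kappa/8}$. By the definition of $r_*$,
$$\{p/(nI_r)\}^{1/2}\le rN^{-4}\qquad(r_*\le r\le1), \tag{A.9}$$
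with equality at $r_*$.

Gaussian integration by parts gives $E(\mathbf x\arctan y)=\boldsymbol\beta\, E(1+y^2)^{-1}$. The last expectation is at least $c$, by (C). Sub-Gaussian concentration then gives $\|\boldsymbol\beta^{(0)}-\boldsymbol\beta\|\le(\log n)^2(p/n)^{1/2}\le N^{-2}$, except with negligible probability.

Consider a step (3.1) at a scale $r\in[r_*,1]$, conditionally on the earlier blocks. Put $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta^{(k)}$, and suppose that $\rho=\|\boldsymbol\Delta\|\le rN^{-2}$. The perturbed residual $v=\varepsilon+\mathbf x'\boldsymbol\Delta+rZ$ has density $g_r*\phi_\rho$. Integration by parts gives
$$E\{\mathbf x\psi_r(v)\}=A\boldsymbol\Delta,\qquad A=\int g_r'\,(\phi_\rho*g_r')/g_r .$$
By the Cauchy–Schwarz inequality, $|A-I_r|\le CI_r^{1/2}\|T_\rho*g_r'\|_g$.

Apply (A.5) at the scale $b=r/N$ to obtain
$$T_\rho*g_r'=\sum_{j<D}(T_\rho*\phi_b)*T_b^j*g_r'+T_\rho*(T_b^D*\phi_r')*g .$$
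Here $[T_\rho*\phi_b]\le C\rho^2/b^2\le CN^{-2}$ and $[T_b^D*\phi_r']\le C_DN^{-2D}/r$. For a large fixed $D$ it follows that $|A/I_r-1|\le CN^{-2}$.

By (A.1) for $g_r$,
$$E\{x_j^2\psi_r(v)^2\}=\int\psi_r(t)^2E\{x_j^2g_r(t-\mathbf x'\boldsymbol\Delta)\}\,dt=\{1+O(\rho^s)\}I_r. \tag{A.10}$$
Also $|\psi_r|\le C/r$ and $n_kr^2I_r\ge n^\kappa/(2\log n)$. Truncate $x_j$ at $\log n$ and apply Bernstein's inequality to each coordinate. Except with negligible probability,
$$\|\boldsymbol\beta^{(k+1)}-\boldsymbol\beta\|\le CN^{-2}\rho+(\log n)^2\{p/(nI_r)\}^{1/2}\le2(\log n)^2rN^{-4}. \tag{A.11}$$
The right side is at most $r_{k+1}N^{-2}$, so the hypothesis on $\rho$ holds at every step.

By (A.3), the last two steps both use the scale $r_*$. By (A.9) and (A.11), the last step starts from $\rho^2\le4(\log n)^4p/(nI_{r_*})$. It uses $(1-o(1))n$ observations, so by (A.10) its conditional mean squared error is at most
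$$CN^{-4}\rho^2+(1+o(1))\frac p{nI_{r_*}}=(1+o(1))\frac p{nI_{r_*}} .$$
The final projection does not increase the loss, and it bounds the loss by $4$ on the exceptional event. ∎

For the remaining proofs put
$$H(\rho)=E\int\{g^{1/2}(t-\rho Z)-g^{1/2}(t)\}^2dt,\qquad Z\sim N(0,1).$$
This is the squared Hellinger distance between the laws of $(\mathbf x,y)$ under two coefficients at distance $\rho$. By Plancherel's identity, it is an integral of $1-e^{-\rho^2\omega^2/2}$ against a positive measure in $\omega$. It is therefore nondecreasing in $\rho$.

**Proof of Theorem 4.** Given $s<1/2$, choose $\lambda>0$ with $\alpha=2s+\lambda<1$, and choose $1<\Lambda<(2-\alpha)/\alpha$. Then $(\Lambda-1)(\alpha\Lambda-2+\alpha)<0$, that is, $\alpha\Lambda<2-(2-\alpha)/\Lambda$. We may therefore fix $\nu$ with
$$\alpha<\nu,\qquad\Lambda\nu<2-(2-\alpha)/\Lambda. \tag{A.12}$$

The terms in (4.1) are odd and, for large $j_0$, have well separated supports. Also $\xi^{-s}|\sin\xi(t+v)-\sin\xi t|\le2|v|^s$. So $g$ is a density satisfying (C). For large $n$, let $j$ be the index with $\xi_j^\nu\le n<\xi_j^{\Lambda\nu}=\xi_{j+1}^\nu$, and write $\xi=\xi_j$.

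*Polynomial-time estimators.* Put $r=n^\kappa/\xi$, with $\kappa$ small. Let $g_{<j}$ be (4.1) with the sum restricted to indices below $j$. The support of the $i$th term has Cauchy measure $O(\xi_i^{-\lambda})$, so
$$\|\phi_r*g_{<j}'\|_g^2\le C\Big(1+\sum_{i<j}\xi_i^{2-\alpha}\Big)\le C\xi^{(2-\alpha)/\Lambda}.$$
For $i\ge j$, integrate by parts $D$ times against $\sin(\xi_it)$. The convolution of the $i$th term of $g$ with $\phi_r'$ is then at most $C_Dr^{-1}(r\xi_i)^{-D}g_C$ in absolute value. For large $D$ these bounds sum to $o(1)g_C$. Hence $I_r\le C\xi^{(2-\alpha)/\Lambda}$.

By (A.12), $n^{1+\kappa}r^2I_r\le1$ for small $\kappa$ and large $n$. Thus $J(n^{1+\kappa})\le I_r$, and Theorem 2 gives
$$R_n(\hat{\boldsymbol\beta},g)\ge c\,(p/n)\,\xi^{-(2-\alpha)/\Lambda}. \tag{A.13}$$

*The OML estimator.* We use the classical Hellinger covering argument (see Le Cam (1973)). For $|v|\le1/\xi$ and $1.3\le t/\xi^\lambda\le1.7$,
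$$g(t+v)-g(t)=g_C(t)\{2\xi^{-s}\sin(\xi v/2)\cos(\xi t+\xi v/2)+O(|v|)\}.$$
Square this, divide by $g_C(t)$, and integrate over that interval. This gives $H(\rho)\ge c\xi^{2-\alpha}\rho^2$ for $\rho\le1/\xi$.

Suppose that
$$p(\log n)^2\le n\xi^{-\alpha}, \tag{A.14}$$
and put $\epsilon^2=C_1p\log n/(n\xi^{2-\alpha})$. Then $\epsilon\le1/\xi$ for large $n$, and $nH(\epsilon/2)\ge cC_1p\log n$.

Take a net of the unit ball with mesh $\min(n^{-3/s},\epsilon/2)$ and at most $e^{Cp\log n}$ points. Except with negligible probability, $\max_i\|\mathbf x_i\|\le n$. In that case, moving to the nearest net point changes the log-likelihood by at most one, by (C). So if $\|\hat{\boldsymbol\beta}^{OML}-\boldsymbol\beta\|\ge\epsilon$, some net point at distance at least $\epsilon/2$ from $\boldsymbol\beta$ has likelihood ratio at least $1/e$.

By Markov's inequality for the square root of the ratio, each net point does so with probability at most $\exp\{1/2-nH(\epsilon/2)/2\}$. For large $C_1$, a union bound gives
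$$R_n(\hat{\boldsymbol\beta}^{OML},g)\le C\,(p/n)\,\xi^{-(2-\alpha)}\log n. \tag{A.15}$$

Condition (A.14) holds for all large $n$ if $p\le n^c$ with $c<1-\alpha/\nu$. The ratio of (A.13) to (A.15) is at least a constant times $n^{(2-\alpha)(1-1/\Lambda)/(\Lambda\nu)}/\log n$. This proves (i).

In (ii) we have $\alpha=2/3$, and $\nu=0.7$ satisfies (A.12) because $1.05<10/9$. Then $1-\alpha/\nu=1/21$, and the exponent in the ratio is $(4/9)/1.05>2/5$. If only $p\le n^{1/3}$ is assumed, (A.14) still holds along $n=\lceil\xi_j^{1.05}\rceil-1$.

Finally, the sum in (4.1) is locally finite, so $g$ is smooth. On the support of the $j$th term, $|g'|\le C\xi_j^{1-s-2\lambda}=C\xi_j^{-s}$. Hence $g'$ vanishes at infinity and is uniformly continuous. Taking $\xi_{j_0}^{-s}\le0.01$ gives the bound on $g/g_C$. ∎

**Proof of Theorem 5.** For $x\ge0$ put $F(x)=2x-\log I_{e^{-x}}$. This function is continuous, and
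$$F(x')-F(x)\le2(x'-x)\quad(x'\ge x),\qquad F(x)\ge2sx-C. \tag{A.16}$$
By (A.4), $\|g_{2r}-g_r\|_g\le CrI_r^{1/2}$. Telescope $g-g_\epsilon$ over dyadic scales, and apply (A.4) to translations of $g_\epsilon$ and of $g-g_\epsilon$. For small $\epsilon$ this gives
$$H(\epsilon)^{1/2}\le C\sum_{k\ge0}\exp\{-F(\log(2^k/\epsilon))/2\}. \tag{A.17}$$

For large $\nu$, let $x(\nu)$ be the first point at which $F=\nu$, so that $r(e^\nu)=e^{-x(\nu)}$. Put $n=\lceil e^{(1+3\kappa)\nu}\rceil$. Then $n^{1-\kappa}/p\ge e^\nu$, and Theorem 3 gives $R_n(\hat{\boldsymbol\beta},g)\le e^{-2x(\nu)}$.

Suppose that $F(y)>(1+4\kappa)\nu$ for all $y\ge x(\nu)+\gamma\nu/4$, and put $\epsilon=e^{-x(\nu)-\gamma\nu/4}$. By (A.16) and (A.17), $nH(\epsilon)\le C\nu^2e^{-\kappa\nu}$, which tends to zero. The two-point bound then gives $R_n^*(g)\ge c\epsilon^2\ge n^{-\gamma}e^{-2x(\nu)}$. So the asserted inequality holds at this $n$.

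If the theorem were false, then for every large $\nu$ there would be a point $y(\nu)$ with
$$y(\nu)\ge x(\nu)+\gamma\nu/4,\qquad F(y(\nu))\le(1+4\kappa)\nu .$$
Starting from a large $\nu_1$, define
$$x_k=x(\nu_k),\qquad y_k=y(\nu_k),\qquad \nu_{k+1}=1+\max_{[0,y_k]}F .$$
Then $x_k<y_k<x_{k+1}$, and $x_k\to\infty$.

On $[x_k,y_k]$, the function $F$ climbs from $\nu_k$ to $\nu_{k+1}-1$. On $[y_k,x_{k+1}]$ it climbs again, from at most $(1+4\kappa)\nu_k$ to $\nu_{k+1}$. By (A.16),
$$x_{k+1}-x_k\ge\nu_{k+1}-\nu_k-3\kappa\nu_k .$$
Since $\nu_k\le4(x_{k+1}-x_k)/\gamma$, we obtain
$$\nu_{k+1}-\nu_k\le(1+12\kappa/\gamma)(x_{k+1}-x_k).$$
Sum over $k$ and use $\nu_k=F(x_k)\ge2sx_k-C$. This yields $2s\le1+12\kappa/\gamma$, which is false for small $\kappa$. ∎

## References

Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *Proc. CRYPTO 2009*.

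Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* **116**, 5451-5460.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. Roy. Statist. Soc. Ser. B* **73**, 325-349.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proc. STOC 2021*.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *Proc. COLT 2020*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Proc. COLT 2024*.

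Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**, 935-969.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59-79.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *Proc. NeurIPS 2022*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *Proc. FOCS 2022*.

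Jiang, X., Jiang, J. and Song, X. (2012). Oracle model selection for nonlinear models based on weighted composite quantile regression. *Statist. Sinica* **22**. doi:10.5705/ss.2010.203.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56**, Article 34.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Proc. NeurIPS 2021*.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108-1126.
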